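\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\sc Proof:}}{~\hfill$\Box$\medskip}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Var{\operatorname{Var}}
\def\tr{\operatorname{tr}}
\def\Mt{\widetilde{M}}
\begin{document}

\title{Variance profiles, an extremal property of the roots of Hermite polynomials and the semicircle law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected characteristic polynomial of a Wigner matrix is the Hermite polynomial $H_n$, and Kornyik and Michaletzky showed that the moments of its normalized roots fall short of those of the semicircle law by a term of order $1/n$. We show that no choice of the variances of the entries improves on this. Consider all $n\times n$ random symmetric matrices with independent centered entries whose off-diagonal variances add up to at most $n-1$ in each row. For every $n$, we prove that $H_n$ maximizes the largest root and all exponential moments of the roots of the expected characteristic polynomial. It is the only maximizer of the largest root. This gives the sharp form of the Heilmann--Lieb bound for weighted graphs on $n$ vertices. For each $k\geq2$, and $n$ large in terms of $k$, we prove that $H_n$ is also the only maximizer of the $2k^{\rm th}$ moment, and we determine the loss of every other variance profile up to factors depending on $k$. For transitive profiles with row sums exactly $n-1$, such as periodic band profiles, the moment inequality holds for all $n$ and $k$.
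\end{abstract}

\section{Introduction}

The roots of the expected characteristic polynomial of a random matrix are a deterministic substitute for its eigenvalues, and one may ask how well they approximate the limiting spectral law. For a Wigner matrix with off-diagonal variance one this polynomial is the monic Hermite polynomial $H_n$ (Forrester and Gamburd \cite{FG}). Write $\xi_1>\dots>\xi_n$ for its roots and $M_n(k)=\sum_j\xi_j^k$. Kornyik and Michaletzky \cite[Theorem 2 and Proposition 2]{KM} proved that for fixed $k\geq1$
\begin{equation}\label{KM}
\frac{M_n(2k)}{n^{k+1}}=C_k-\frac{\gamma_k}{n}+O(n^{-2}),\qquad \gamma_k=2^{2k-1}-\binom{2k-1}{k},
\end{equation}
where $C_k$ is the Catalan number. They concluded that the semicircle law is approached no faster than $1/n$. They also stressed that the polynomial depends on the entries only through their variances. So the only way to do better with independent centered entries is to let the variances depend on the position, as they do in band matrices and sparse matrices. This leads to the following

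\begin{definition}
A profile of order $n\geq2$ is a symmetric $n\times n$ matrix $S=[s_{ij}]$ with nonnegative entries, with $s_{ii}=1$ for all $i$, and with
$$d_i:=n-\sum_{j=1}^n s_{ij}\geq0\qquad(1\leq i\leq n).$$
It is balanced if every $d_i$ is zero. The flat profile $J$ has all entries equal to $1$. We measure the distance of $S$ from $J$ by
$$\delta(S)=\sum_{i,j}(s_{ij}-1)^2+n\sum_i d_i .$$
\end{definition}

Let $A$ be a real symmetric random matrix whose entries $a_{ij}$, $i\leq j$, are independent and centered, with $Ea_{ij}^2=s_{ij}$ for $i\neq j$. Only fixed points and transpositions contribute to the expected determinant. Hence, as in Godsil and Gutman \cite{GG},
\begin{equation}\label{match}
P_S(x):=E\det[xI-A]=\sum_{\mathcal M}(-1)^{|\mathcal M|}x^{n-2|\mathcal M|}\prod_{\{i,j\}\in\mathcal M}s_{ij},
\end{equation}
where $\mathcal M$ runs over the matchings of the complete graph $K_n$. Thus $P_S$ is a weighted matching polynomial, and $P_J=H_n$. The diagonal of $S$ does not occur in (\ref{match}). The value $s_{ii}=1$ is a convention, but it will be a useful one.

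Heilmann and Lieb \cite{HL} proved that the roots of a weighted matching polynomial are real, and are less than $2\sqrt\Delta$ in modulus if the weighted degrees are at most $\Delta$. For simple graphs with $\Delta\geq2$ their bound is $2\sqrt{\Delta-1}$. Godsil \cite{Go} identified the power sums of the roots with numbers of tree-like walks. It follows that the moments for a $d$-regular graph lie between those for $K_{d+1}$ and those for the infinite $d$-regular tree \cite[Lemma 2.5]{BC}. These upper bounds compare the graph with an infinite tree. They do not take the number of vertices into account, so they cannot produce the term $\gamma_k/n$ for general weights. Brailovskaya and van Handel \cite{BvH} proved an extremum principle for the expected moments of the eigenvalues themselves. There the size of the flat comparison matrix is determined by the row sums and the largest variance, and not by $n$.

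For fixed $n$ the flat choice is a natural candidate, but it fails in two neighbouring problems. Friedland \cite{Fr} studied the analogue of the van der Waerden conjecture for the individual coefficients of (\ref{match}). The flat profile is a strict local minimizer of the hafnian, but for large even $n$ it is not a global one, even on the perfect matching polytope. Marcus, Spielman and Srivastava \cite{MSS2} conjectured that scalar matrices maximize the largest root of a mixed characteristic polynomial under a trace constraint. Xu and Xu \cite{XX} recently found counterexamples to that conjecture.

In Section 2 we show that for the roots of $P_S$ the flat profile is extremal for every $n$, with no assumption of connectivity, of a spectral gap or of small entries. It maximizes the largest root, the exponential moments, and all moments of the roots perturbed by a standard normal variable. The proof is an induction on the homogeneous parts of a generating function in which each vertex has its own variable.

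In Section 3 we remove the normal perturbation for fixed $k$ and large $n$. It follows that $\gamma_k/n$ is, to leading order, the smallest error that any profile can achieve in the $2k^{\rm th}$ moment. For balanced transitive profiles we remove the perturbation for all $n$ and $k$, by a different argument.

\section{The largest root and the exponential moments of the roots}

Denote by $\lambda_1\geq\dots\geq\lambda_n$ the roots of $P_S$. They are symmetric about the origin. With $Z$ a standard normal variable, put
$$M_S(k)=\sum_{j=1}^n\lambda_j^k,\qquad \Mt_S(k)=\sum_{j=1}^nE(\lambda_j+Z)^k,\qquad \Mt_n(k)=\Mt_J(k).$$
These sums vanish for odd $k$.

\begin{theorem}\label{main}
Let $S$ be a profile of order $n\geq2$.
\begin{enumerate}
\item[(a)] For every $k\geq0$ we have $\Mt_S(2k)\leq\Mt_n(2k)$. For $k\geq2$, more precisely,
$$\Mt_n(2k)-\Mt_S(2k)\geq\frac{n^{k-2}}{2k+1}\,\delta(S).$$
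\item[(b)] For every real $t$ we have $\sum_je^{t\lambda_j}\leq\sum_je^{t\xi_j}$.
\item[(c)] We have $\lambda_1\leq\xi_1$, with equality only if $S=J$. Moreover, $P_S(x)\geq H_n(x)$ for all $x\geq\xi_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P=P_S$. For $T\subseteq[n]=\{1,\dots,n\}$, let $P_T$ be the weighted matching polynomial of the graph left after deleting the vertices in $T$. In particular $P_\emptyset=P$ and $P_{[n]}=1$. We use the standard identities
\begin{equation}\label{rec}
xP_T=P_{T\setminus\{i\}}+\sum_{j\notin T}s_{ij}P_{T\cup\{j\}}\quad(i\in T),\qquad\qquad P_T'=\sum_{j\notin T}P_{T\cup\{j\}}.
\end{equation}
Expand $P_T(x)/P(x)=\sum_{m\geq0}w_m(T)x^{-m}$ at infinity. Then $w_0(\emptyset)=1$, $w_m(\emptyset)=0$ for $m>0$, $w_0(T)=0$ for $T\neq\emptyset$, and
\begin{equation}\label{wrec}
w_{m+1}(T)=w_m(T\setminus\{i\})+\sum_{j\notin T}s_{ij}\,w_m(T\cup\{j\})\qquad(i\in T,\ m\geq0).
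\end{equation}
By induction all $w_m(T)$ are nonnegative, and $w_m(T)=0$ unless $m-|T|$ is a nonnegative even number. The expansion of $P'/P$ gives $\sum_iw_{m+1}(\{i\})=M_S(m)$.

For $b\in\R^n$ write $b^T=\prod_{j\in T}b_j$ and $\partial_i=\partial/\partial b_i$. Introduce the entire functions
$$W_T(\tau)=\sum_{m\geq0}w_{m+1}(T)\frac{\tau^m}{m!},\qquad \phi(\tau,b)=\sum_{T\neq\emptyset}W_T(\tau)b^T,\qquad u(\tau,b,y)=e^{y\tau+\tau^2/2}\phi(\tau,b).$$
Every monomial of $u$ has odd total degree. Thus $u=\sum_{N\geq0}u_N$, where $u_N$ is a homogeneous polynomial of degree $2N+1$ in $(\tau,b,y)$. The polynomials $u_N$ have nonnegative coefficients, are affine in each $b_i$, and vanish at $b=0$. Furthermore
\begin{equation}\label{basic}
u_0=\sum_ib_i,\qquad \partial_yu_N=\tau u_{N-1}\ \ (N\geq1),\qquad \sum_i\partial_iu_k(\tau,0,0)=\Mt_S(2k)\frac{\tau^{2k}}{(2k)!}.
\end{equation}
The last identity is the part of degree $2k$ of $\sum_i\partial_iu(\tau,0,0)=e^{\tau^2/2}\sum_je^{\tau\lambda_j}$. Let $s_i\in\R^n$ be the $i^{\rm th}$ row of $S$, including its diagonal entry.

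\begin{lemma}\label{transport}
If $b_i=y$, then
\begin{equation}\label{int}
\partial_iu(\tau,b,y)=1+\int_0^\tau u(\tau-t,\,b+ts_i,\,y+t)\,dt.
\end{equation}
Consequently, if $b_i=y$ and $N\geq1$, then
\begin{equation}\label{intN}
\partial_iu_N(\tau,b,y)=\int_0^\tau u_{N-1}(\tau-t,\,b+ts_i,\,y+t)\,dt.
\end{equation}
\end{lemma}

\textit{Proof of Lemma \ref{transport}:}
By (\ref{wrec}), $W_T'=W_{T\setminus\{i\}}+\sum_{j\notin T}s_{ij}W_{T\cup\{j\}}$ for $i\in T$, where $W_\emptyset=0$. Multiply by $b^{T\setminus\{i\}}$ and sum over all $T$ containing $i$. This gives
$$\partial_\tau\partial_i\phi=\phi-b_i\partial_i\phi+\sum_{j=1}^ns_{ij}\partial_j\partial_i\phi.$$
The term $j=i$ may be included because $\partial_i^2\phi=0$. The operator $\partial_y-\partial_\tau$ multiplies $e^{y\tau+\tau^2/2}$ by $-y$, so
$$\Big(\partial_y-\partial_\tau+\sum_js_{ij}\partial_j\Big)\partial_iu=-u+(b_i-y)\,\partial_iu.$$
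The left side is the derivative of $\partial_iu$ along the line $t\mapsto(\tau-t,b+ts_i,y+t)$. Since $s_{ii}=1$, the difference $b_i-y$ stays zero on this line. At $t=\tau$ we have $\partial_iu=1$, because $\phi(0,b)=\sum_jb_j$. Integration yields (\ref{int}), and (\ref{intN}) is its homogeneous part of degree $2N$. $\Box$
\medskip

We mark the objects belonging to the flat profile by a superscript $J$. With $\one=(1,\dots,1)$, set
$$F_N(\tau,y)=u_N^J(\tau,y\one,y),\qquad G_N(\tau,y)=(\partial_iu_N^J)(\tau,y\one,y).$$
By symmetry $G_N$ does not depend on $i$. Both polynomials have nonnegative coefficients, and $F_N(\tau,0)=0$. Every row of $J$ equals $\one$, so (\ref{basic}) and (\ref{intN}) give, for $N\geq1$,
\begin{equation}\label{flat}
G_N(\tau,y)=\int_0^\tau F_{N-1}(\tau-t,y+t)\,dt,\qquad \partial_yF_N=nG_N+\tau F_{N-1}.
\end{equation}
Write $\bar b=\frac1n\sum_jb_j$ and $\Var(b)=\frac1n\sum_jb_j^2-\bar b^2$.

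\begin{lemma}\label{compare}
Let $\tau\geq0$ and $b\in[0,\infty)^n$. For $N\geq0$, $y>0$ and $\bar b\leq y$,
\begin{equation}\label{cmp}
u_N(\tau,b,y)\leq\frac{\bar b}{y}\,F_N(\tau,y).
\end{equation}
For $N\geq1$ and $\tau>0$,
\begin{equation}\label{cmp2}
u_N(\tau,b,\bar b)\leq F_N(\tau,\bar b)-\frac{G_N(\tau,0)}{2(\bar b+\tau)}\Var(b).
\end{equation}
\end{lemma}

\textit{Proof of Lemma \ref{compare}:}
Every monomial of $u_N$ contains some $b_j$ and has a nonnegative coefficient. Therefore
\begin{equation}\label{scale}
u_N(\tau,b,y)\leq\kappa\,u_N(\tau,b/\kappa,y)\qquad(0<\kappa\leq1).
\end{equation}
Taking $\kappa=\bar b/y$, we see that (\ref{cmp2}) implies (\ref{cmp}) for the same $N$. The case $b=0$ is trivial, and the case $\tau=0$ follows by continuity. For $N=0$, (\ref{cmp}) is an equality. So it suffices to deduce (\ref{cmp2}) for $N$ from (\ref{cmp}) for $N-1$.

First let $y=\bar b$, and let $i$ be an index with $b_i\geq y$. Let $b'$ be obtained from $b$ by lowering $b_i$ to $y$. This does not change $\partial_iu_N$, which does not depend on $b_i$. The row $s_i$ has mean at most $1$, so the nonnegative vector $b'+ts_i$ has mean at most $y+t-(b_i-y)/n$. Apply (\ref{intN}) at $b'$, then the induction hypothesis, and then (\ref{flat}). We obtain
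\begin{align}
\partial_iu_N(\tau,b,y)&\leq\int_0^\tau\Big(1-\frac{b_i-y}{n(y+t)}\Big)F_{N-1}(\tau-t,y+t)\,dt\nonumber\\
&\leq\Big(1-\frac{b_i-y}{n(y+\tau)}\Big)G_N(\tau,y).\label{partial}
\end{align}

This controls only the derivatives in coordinates that are at least the mean. We therefore join $0$ to $b$ by a path on which only the largest coordinates move. For $0\leq\theta\leq\max_jb_j$, let $b(\theta)$ have coordinates $\min(b_j,\theta)$, and let $y(\theta)$ be its mean. Then $y(\theta)\leq\theta$. Apart from finitely many $\theta$, the moving coordinates are those with $b_i>\theta$. Each of them equals $\theta$, and their number is $ny'(\theta)$. By (\ref{basic}) and (\ref{flat}),
$$\frac{d}{d\theta}\Big[F_N(\tau,y(\theta))-u_N(\tau,b(\theta),y(\theta))\Big]=\sum_{i:\,b_i>\theta}\big(G_N-\partial_iu_N\big)+\tau y'(\theta)\big(F_{N-1}-u_{N-1}\big),$$
with all functions evaluated on the path. The last term is nonnegative by the induction hypothesis. By (\ref{partial}), the sum is at least
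$$y'(\theta)\,\frac{\theta-y(\theta)}{y(\theta)+\tau}\,G_N(\tau,y(\theta))\geq y'(\theta)\big(\theta-y(\theta)\big)\frac{G_N(\tau,0)}{\bar b+\tau}.$$
The expression in square brackets vanishes at $\theta=0$. Since $\int\theta y'\,d\theta=\frac1{2n}\sum_jb_j^2$ and $\int yy'\,d\theta=\frac12\bar b^2$, integration gives (\ref{cmp2}). $\Box$
\medskip

We now prove (a). The case $k=0$ is trivial, and $\Mt_n(2)-\Mt_S(2)=\sum_id_i\geq0$. Let $k\geq2$ and put $\alpha_k=\Mt_n(2k)/n$, so that $G_k(\tau,0)=\alpha_k\tau^{2k}/(2k)!$. The $\alpha_k$ are the even moments of a probability distribution, and $\alpha_1=n$. Hence $\alpha_k\geq n\alpha_{k-1}$ and $\alpha_{k-1}\geq n^{k-1}$.

Fix $i$, and let $\kappa=1-d_i/n\in(0,1]$ be the mean of $s_i$. By (\ref{scale}) and (\ref{cmp2}), for $0<t<1$,
$$u_{k-1}(1-t,ts_i,t)\leq\kappa F_{k-1}(1-t,t)-\frac{t^2}{2}\,G_{k-1}(1-t,0)\Var(s_i),$$
where we also used $1/\kappa\geq1$. Integrate over $t$, using (\ref{intN}), (\ref{flat}) and
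$$\int_0^1t^2(1-t)^{2k-2}\,dt=\frac{2\,(2k-2)!}{(2k+1)!}.$$
The result is
$$\alpha_k-(2k)!\,\partial_iu_k(1,0,0)\geq\frac{d_i}{n}\,\alpha_k+\frac{\alpha_{k-1}}{2k+1}\Var(s_i).$$
Here $\Var(s_i)=\frac1n\sum_j(s_{ij}-1)^2-d_i^2/n^2$ and $d_i^2/n^2\leq d_i$. So the right side is at least
$$\frac{\alpha_{k-1}}{2k+1}\Big(2k\,d_i+\frac1n\sum_j(s_{ij}-1)^2\Big)\geq\frac{n^{k-2}}{2k+1}\Big(nd_i+\sum_j(s_{ij}-1)^2\Big).$$
Summing over $i$ and using (\ref{basic}) proves (a).

For (b), multiply the inequality in (a) by $t^{2k}/(2k)!$, sum over $k$, and cancel the factor $e^{t^2/2}$.

Letting $t\to\infty$ in (b) gives $\lambda_1\leq\xi_1$. For $x>\xi_1$, multiply (b) by $e^{-xt}$ and integrate over $t>0$. We get $P'(x)/P(x)\leq H_n'(x)/H_n(x)$. So $P/H_n$ is nonincreasing on $(\xi_1,\infty)$. It tends to $1$ at infinity, hence $P\geq H_n$ on $[\xi_1,\infty)$.

Finally, suppose that $\lambda_1=\xi_1=:\xi$. Letting $t\to\infty$ in (b) again shows that $\xi$ is a simple root of $P$, so $P'(\xi)>0$. The function $W_T(\tau)$ is the sum of the residues of $e^{\tau x}P_T(x)/P(x)$. Hence $e^{-\xi\tau}W_T(\tau)$ is bounded on $[0,\infty)$, and
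$$\lim_{\tau\to\infty}e^{-\xi\tau}\phi(\tau,b)=Q(b):=\frac1{P'(\xi)}\sum_{T\neq\emptyset}P_T(\xi)\,b^T.$$
The same holds for $J$. Summing (\ref{cmp}) over $N$ and passing to the limit, we obtain
\begin{equation}\label{Q}
Q(b)\leq Q^J(y\one)\qquad\text{for }b\in[0,\infty)^n,\ \bar b\leq y.
\end{equation}
Take $b=0$ and $y=0$ in (\ref{int}), multiply by $e^{-\xi\tau-\tau^2/2}$, and let $\tau\to\infty$. By dominated convergence and (\ref{Q}),
$$\frac{P_{\{i\}}(\xi)}{P'(\xi)}=\int_0^\infty e^{-\xi t-t^2/2}Q(ts_i)\,dt\leq\int_0^\infty e^{-\xi t-t^2/2}Q^J(t\one)\,dt=\frac1n.$$
The last equality is the first one applied to $J$. The left sides add up to $1$. Hence equality holds for each $i$, and $Q(ts_i)=Q^J(t\one)$ for all $t\geq0$. The coefficients of $t^n$ give $\prod_js_{ij}=P'(\xi)/H_n'(\xi)$.

On the other hand, the coefficients of $t^n$ in $Q(t\one)\leq Q^J(t\one)$ give $P'(\xi)\geq H_n'(\xi)$. Thus each row of $S$ has geometric mean at least $1$ and arithmetic mean at most $1$. This forces $S=J$.
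\end{proof}

It is classical \cite[Section 6.32]{Sz} that $\xi_1=2\sqrt n-(\omega+o(1))n^{-1/6}$, where $-\omega=-2.338\ldots$ is the largest zero of the Airy function. Rescaling the weights in Theorem \ref{main}(c) by $(n-1)/\Delta$ gives the following.

\begin{corollary}\label{sharpHL}
Consider a graph on $n\geq2$ vertices with nonnegative edge weights and all weighted degrees at most $\Delta>0$. The largest root of its matching polynomial is at most
$$\sqrt{\frac{\Delta}{n-1}}\;\xi_1=2\sqrt\Delta\,\Big(1-\frac{\omega+o(1)}{2n^{2/3}}\Big).$$
Equality holds exactly for $K_n$ with all weights equal to $\Delta/(n-1)$.
\end{corollary}

\begin{remark}
For simple graphs this improves the bound $2\sqrt{\Delta-1}$ when $n$ is large and $\Delta\geq n^{2/3}$. Marcus, Spielman and Srivastava \cite{MSS1} showed that every graph has a signed adjacency matrix whose largest eigenvalue is at most its largest matching root. So the bound of Corollary \ref{sharpHL} also holds for the largest eigenvalue of a suitable signing of any simple graph with $n$ vertices and maximum degree $\Delta$.
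\end{remark}

\section{The power sums of the roots and the rate of convergence}

We turn to the unperturbed sums $M_S(2k)$, which are the quantities appearing in (\ref{KM}). For $k=1$ we have $M_n(2)-M_S(2)=\sum_id_i\geq0$.

\begin{theorem}\label{moments}
For every $k\geq2$ there are constants $n_k$ and $L_k$ such that every profile $S$ of order $n\geq n_k$ satisfies
$$\frac{n^{k-2}}{2k+2}\,\delta(S)\leq M_n(2k)-M_S(2k)\leq L_k\,n^{k-2}\,\delta(S).$$
In particular, for $n\geq n_k$ the flat profile is the only maximizer of $M_S(2k)$.
\end{theorem}

\begin{proof}
Put $D_k=M_n(2k)-M_S(2k)$. We begin with the upper bound, which holds for all $n$.

\begin{lemma}\label{upper}
For every $k\geq1$ there is a constant $L_k$ such that $|D_k|\leq L_kn^{k-2}\delta(S)$ for every profile $S$ of any order $n$.
\end{lemma}

\textit{Proof of Lemma \ref{upper}:}
The case $k=1$ is clear, so let $k\geq2$. Expand $w_{2k+1}(\{i\})$ by applying (\ref{wrec}) repeatedly, always at the most recently added element still in $T$. Each step adds an element or removes the last one, and the set must become empty for the first time at step $2k+1$. Such sequences are the depth-first traversals of labelled plane rooted trees with $k$ edges. Summing over $i$, we recover Godsil's formula \cite{Go} in the form
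$$M_S(2k)=\sum_{\mathcal T}\sum_\sigma\prod_{vv'\in E(\mathcal T)}s_{\sigma(v)\sigma(v')}.$$
Here $\mathcal T$ runs over the plane rooted trees with $k$ edges. The map $\sigma:V(\mathcal T)\to[n]$ must give each vertex a label different from the labels of its proper ancestors.

Remove these restrictions by inclusion--exclusion, which identifies some of the vertices. Then $M_S(2k)$ becomes a finite linear combination, with coefficients independent of $n$ and $S$, of the sums
$$h(\Gamma,S)=\sum_{\sigma:V(\Gamma)\to[n]}\ \prod_{vv'\in E(\Gamma)}s_{\sigma(v)\sigma(v')}.$$
The $\Gamma$ that occur are connected multigraphs with $k$ edges, possibly with loops.

Write $S=J+B$. Then $h(\Gamma,S)-h(\Gamma,J)$ is a sum over the nonempty sets $\mathcal F\subseteq E(\Gamma)$. In the term of $\mathcal F$, the edges in $\mathcal F$ carry $B$ and the other edges carry $J$. Let $|B|$ be the matrix of absolute values of the entries of $B$. The row sums of $J$ and of $|B|$ are at most $2n$, hence so are their entries and the moduli of their eigenvalues. There are three cases.

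If $\mathcal F$ contains a loop, the term is zero, because $B$ has zero diagonal.

Suppose that $\mathcal F$ contains a cycle of length $\ell\geq2$, where two parallel edges count as a cycle. Take absolute values, and choose a forest in $\Gamma$ that joins each of the other vertices to exactly one vertex of the cycle. Bound each edge outside the cycle and the forest by $2n$. Then sum over the labels of the vertices off the cycle, starting from the leaves. Each of these sums contributes at most $2n$. The term is therefore at most
$$(2n)^{k-\ell}\tr|B|^\ell\leq(2n)^{k-2}\tr|B|^2\leq(2n)^{k-2}\delta(S).$$

In the remaining case $\mathcal F$ is a forest. Let $v$ be one of its leaves and $v'$ its neighbour in $\mathcal F$. The edges outside $\mathcal F$ contribute the factor $1$, so summing over $\sigma(v)$ gives $-d_{\sigma(v')}$. Now take absolute values, root the component of $v'$ at $v'$, and sum from the leaves. Each vertex other than $v$ and $v'$ contributes at most $2n$. Since $\Gamma$ has at most $k+1$ vertices, the term is at most
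$$(2n)^{k-1}\sum_id_i\leq2(2n)^{k-2}\delta(S).$$
The number of terms depends only on $k$, and the lemma follows. $\Box$
\medskip

Expanding the powers of $\lambda_j+Z$ and $\xi_j+Z$, and noting that $D_0=0$, we have
$$\Mt_n(2k)-\Mt_S(2k)=D_k+\sum_{l=1}^{k-1}\binom{2k}{2l}(2k-2l-1)!!\,D_l.$$
By Lemma \ref{upper}, the last sum is at most $L_k'n^{k-3}\delta(S)$ in modulus, where $L_k'$ depends only on $k$. Theorem \ref{main}(a) now gives
$$D_k\geq\Big(\frac1{2k+1}-\frac{L_k'}{n}\Big)n^{k-2}\delta(S).$$
This is the required lower bound once $n\geq(2k+1)(2k+2)L_k'$.
\end{proof}

\begin{remark}
Combining Theorem \ref{moments} with (\ref{KM}), we get for each fixed $k\geq1$
$$\lim_{n\to\infty}\ n\cdot\min_S\Big|\,C_k-\frac{M_S(2k)}{n^{k+1}}\Big|=2^{2k-1}-\binom{2k-1}{k},$$
where the minimum is over all profiles of order $n$. Thus neither the rate found in \cite{KM} nor its constant can be improved. For fixed $k\geq2$ and large $n$, the error of an individual profile has the exact order $1/n+\delta(S)/n^3$. So a sequence of profiles attains the rate $1/n$ if and only if $\delta(S)=O(n^2)$.
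\end{remark}

The restriction on $n$ can be dropped when all vertices look alike. Call $S$ \emph{transitive} if the permutations of $[n]$ that preserve $S$ act transitively. Circulant profiles, and in particular periodic band profiles, are examples. We need two known results, which we state without proof.

\begin{proposition}[See \cite{HL} for (i), and \cite{HV,LPR} for (ii)]\label{known}\
\begin{enumerate}
\item[(i)] In a matching polynomial with nonnegative weights, replace the factor $x$ of each unmatched vertex $l$ by $x+c_l$, where the $c_l$ are real. The resulting polynomial has only real roots.
\item[(ii)] Let $R(x,t)$ be a real polynomial of total degree $r$ in which $x^r$ has coefficient $1$. Suppose that $R(\cdot,t)$ has only real roots for every real $t$. Then $R(x,t)=\det[xI-X-tY]$ for some real symmetric $r\times r$ matrices $X$ and $Y$.
\end{enumerate}
\end{proposition}

The next proof compares two rows of $S$ at a time. This idea is borrowed from the proofs of the van der Waerden conjecture by Falikman \cite{Fa} and Egorychev \cite{Eg}.

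\begin{proposition}\label{transitive}
If $S$ is a balanced transitive profile of order $n\geq2$, then $M_S(2k)\leq M_n(2k)$ for every $k\geq0$.
\end{proposition}

\begin{proof}
Abbreviate $P_{\{i,j\}}$ to $P_{ij}$, and similarly for other sets. By transitivity $P_i$ does not depend on $i$. Fix $i\neq j$, and put $\beta_l=s_{il}-s_{jl}$ for $l\notin\{i,j\}$. Let $R_{ij}(x,t)$ be obtained from $P_{ij}$ by replacing the factor $x$ of each unmatched vertex $l$ by $x+t\beta_l$. In the following sums $l$ and $m$ avoid $i$ and $j$. By (\ref{rec}),
\begin{align*}
\partial_tR_{ij}(x,0)&=\sum_l\beta_lP_{ijl}=P_i-P_j=0,\\
\partial_t^2R_{ij}(x,0)&=\sum_{l\neq m}\beta_l\beta_mP_{ijlm}=\sum_l(s_{il}-s_{jl})(P_{il}-P_{jl}).
\end{align*}
Sum the second identity over all ordered pairs $i\neq j$. For fixed $l$ we have
$$\sum_{i\neq l}s_{il}=n-1,\qquad\sum_{i\neq l}s_{il}P_{il}=xP_l-P,\qquad\sum_{i\neq l}P_{il}=P_l'.$$
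So the terms with this $l$ add up to $2(n-1)(xP_l-P-P_l')$, and the total is $2(n-1)(xP'-nP-P'')$. Differentiating $h$ times, where $0\leq h\leq n-1$, we obtain
\begin{equation}\label{ode}
xP^{(h+1)}-(n-h)P^{(h)}-P^{(h+2)}=\frac1{2(n-1)}\sum_{i\neq j}\partial_x^h\partial_t^2R_{ij}(x,0).
\end{equation}

We claim that each term on the right, divided by $P$, has nonpositive coefficients in powers of $1/x$. The term is zero if $h\geq n-2$. Otherwise put $R=\partial_x^hR_{ij}$. By Proposition \ref{known} and Rolle's theorem, $R$ is a positive multiple of some $\det[xI-X-tY]$ with $X$ and $Y$ real symmetric. Since $\partial_tR(x,0)=0$,
$$\frac{\partial_t^2R(x,0)}{R(x,0)}=\partial_t^2\log R(x,t)\Big|_{t=0}=-\sum_{m\geq1}\frac1{mx^m}\,\frac{d^2}{dt^2}\tr(X+tY)^m\Big|_{t=0}.$$
The left side is an even function of $x$, because $P_{ij}$ and $P_{ijlm}$ have the same parity. Hence only even $m$ contribute, and for these $\tr(X+tY)^m$ is convex in $t$. So this series has nonpositive coefficients. Moreover, by (\ref{rec}), $R(x,0)/P=P_{ij}^{(h)}/P$ is a nonnegative combination of the series $P_T/P$, whose coefficients $w_m(T)$ are nonnegative. Multiplying the two series proves the claim.

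Let $\rho_{h,m}$ be the coefficient of $x^{-m}$ in $P^{(h)}/P$. By (\ref{ode}) and the claim,
$$\rho_{h+1,m+1}\leq(n-h)\rho_{h,m}+\rho_{h+2,m}\qquad(0\leq h\leq n-1,\ m\geq0).$$
For $S=J$ all $\beta_l$ vanish, so equality holds. The values $\rho_{h,0}$, $\rho_{0,m}$ and $\rho_{n+1,m}$ do not depend on $S$. Induction on $m$ gives $\rho_{h,m}\leq\rho_{h,m}^J$. Since $M_S(2k)=\rho_{1,2k+1}$, the proposition follows.
\end{proof}

\section{Concluding remarks}

The Hermite polynomial is an extreme case among the expected characteristic polynomials considered here. For no profile is the largest root closer to the edge $2\sqrt n$, and the gap there is at least $(\omega-o(1))n^{-1/6}$. For each fixed moment and large $n$, no profile comes closer to the semicircle law.

Two simple examples show the limits of these statements. The condition on each row cannot be replaced by a condition on the total variance: a star with the same total weight as $K_n$ has the root $\sqrt{n(n-1)/2}$, which is far larger than $\xi_1$ for large $n$. Nor does Theorem \ref{main}(b) extend to all convex functions. For $n=4$, two disjoint edges of weight $3$ give $\sum_j|\lambda_j|=4\sqrt3>6.9$, while $\sum_j|\xi_j|<6.2$.

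We have not proved that $M_S(2k)\leq M_n(2k)$ for all profiles, all $n$ and all $k$ at once. It holds for $n\geq n_k$ by Theorem \ref{moments}, and for balanced transitive profiles by Proposition \ref{transitive}. By Theorem \ref{main}(c) it also holds for each fixed profile once $k$ is large enough. We conjecture that it is always true.

\end{document}
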